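# Fair Column Subset Selection for Nearly Identical Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair column subset selection, two groups of rows are reconstructed from the same columns, and the error of each group is compared with that of its own best rank-$k$ approximation. Unrelated groups may need $2k$ columns, while identical groups need only $k$. We ask what happens when the top-$k$ singular subspaces of the groups are within an angle $\theta$. We show that for every fixed $\theta>0$, however small, the best $k$ columns can have relative error exponential in $k$. The number of columns needed to guarantee polynomial error is $k+\Theta(k\log(\sec\theta)/\log k)$.

The upper bound comes from a deterministic pivoting algorithm. It selects $k+t$ columns with relative error at most $5\sqrt{1+k/(t+1)}\,\rho^{-1/(t+1)}$, where $\rho$ is the product of the cosines of the principal angles. For $t$ up to a constant fraction of $k$, our lower bounds match the logarithm of this guarantee within absolute constants: for real data once $t+1\ge\theta^{-2}$, and for complex data from $t=0$. Finally, we show that no such guarantee exists for three groups.

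## 1 Introduction

Low-dimensional representations are often computed once and then used for an entire population. When they must be interpretable, a standard tool is *column subset selection* (CSS), which keeps a few attributes and reconstructs the others from them. Its cost is well understood: some $k$ columns always come within a factor $\sqrt{k+1}$ of the best rank-$k$ approximation in Frobenius norm (Deshpande et al., 2006).

This guarantee concerns the population as a whole. Matakos, Ordozgoiti and Thejaswi (2024) introduced *fair* CSS, in which one column subset must serve two groups. They observed that fewer than $2k$ columns may leave a group with unbounded relative error. For this reason, they offered their pivoting algorithms for exactly $k$ columns as heuristics. In their example the groups are supported on disjoint sets of columns, so their principal subspaces are orthogonal.

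*As an illustration of the opposite situation, consider the design of a clinical test panel for two patient groups.* An analyst runs PCA on each group and finds that the two principal subspaces agree to within one degree. Either group alone can be served by $k$ measurements, and it is tempting to conclude that some $k$ measurements serve both.

Is this conclusion correct? If not, how many additional columns does a small angle cost? We show that the conclusion fails in the worst case, by an exponential factor, and we determine the number of additional columns. The governing quantity is the product of the cosines of *all* principal angles. Many small angles can therefore do as much harm as one angle that is almost right.

We make the following contributions.

- We give a deterministic pivoting algorithm for fair CSS with a guarantee for every budget $k+t$, including exactly $k$. When the subspaces coincide, it recovers the single-group bound up to a constant (Theorem 2).
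- We construct complex groups, with all angles equal to $\theta$, for which the product of the two losses exceeds $\sec^k\theta$ for every choice of $k$ columns. Our algorithm always achieves $2(k+1)\sec^k\theta$, so the base of the exponential is exact (Theorem 3).
- We prove an exponential lower bound for real groups at every positive angle, which persists when extra columns are allowed (Theorem 4). Together with the algorithm, it determines the number of columns needed for polynomial loss (Corollary 1).
- We show that three groups at angles $O(k^{-1/4})$ can force unbounded loss with $k$ columns (Theorem 5).

Section 2 reviews earlier work, and Section 3 states the question and its answer. Section 4 presents the algorithm and Section 5 the lower bounds. Section 6 treats three groups, and Section 7 concludes.

## 2 Related Work

**Fair dimensionality reduction.** Samadi et al. (2018) and Tantipongpipat et al. (2019) study min-max versions of PCA. For fair CSS, Matakos et al. (2024) select columns that carry almost all of the leverage of both groups. The number of such columns can be linear in the total, even for identical groups. Song et al. (2024) give a bicriteria approximation for many groups using $O(k\log k)$ columns. These results do not bound the loss in terms of the similarity of the groups, or identify what is possible between $k$ and $2k$ columns.

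**Column subset selection.** For one group, volume sampling achieves loss $\sqrt{1+k/(t+1)}$ with $k+t$ columns and can be derandomized (Deshpande et al., 2006; Deshpande and Rademacher, 2010; Guruswami and Sinop, 2012). The second stage of our algorithm follows this approach. The first stage uses the elimination step of Osinsky (2023), whose randomized form is analysed by Cortinovis and Kressner (2024). Our addition is a pivot rule that controls two eliminations at once.

The classical way to treat a nearby subspace is perturbation. An $n\times k$ orthonormal matrix has a $k\times k$ submatrix with least singular value at least $(1+k(n-k))^{-1/2}$ (Goreinov et al., 1997). That choice survives angles of order $1/\sqrt{kn}$. See also Armstrong et al. (2023) on pivoting with inexact subspaces. Our algorithm retains loss $O(\sqrt k)$ up to angles of order $1/\sqrt k$, independently of $n$.

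**Common bases.** By the Cauchy–Binet formula, two subspaces with no right principal angle share a nonsingular coordinate submatrix. Identities of this kind underlie algebraic algorithms for matroid intersection (Harvey, 2009). Conditioning is more delicate: Bansal and Xu (2026) show that it is inapproximable under a partition constraint. Their instances amplify a vector through a triangular system with large coefficients. Our real construction is also triangular, but its coupling coefficients must be arbitrarily small.

## 3 Problem statement

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $k\ge1$. The groups are matrices $A\in\mathbb F^{m_A\times n}$ and $B\in\mathbb F^{m_B\times n}$ of rank greater than $k$. We write $A[S]$ for the columns indexed by $S\subseteq[n]$, $A_k$ for a best rank-$k$ approximation, and $e_j$ for the $j$-th unit vector. Logarithms are natural. We use the loss of Matakos et al. (2024).

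**Definition 1 (Relative loss).** The loss of group $A$ on a column set $S$ is
$$L_A(S)=\frac{\|A-A[S]A[S]^+A\|_F}{\|A-A_k\|_F},$$
and $L_B(S)$ is defined in the same way.

**Definition 2 (Angles and overlap).** Let $\mathcal V,\mathcal W\subseteq\mathbb F^n$ have dimension $r$ and orthonormal bases $V,W$. Their principal angles $\theta_1\le\dots\le\theta_r$ are the arccosines of the singular values of $W^*V$. Their *overlap* is
$$\rho(\mathcal V,\mathcal W)=|\det W^*V|=\prod_i\cos\theta_i,$$
which equals $1$ when $r=0$. The angles and the overlap $\rho$ of two groups are those of their top-$k$ right singular subspaces. The groups are *$\theta$-close* if $\theta_k\le\theta$.

**Problem 1.** For an integer $t\ge0$ and $0<\theta<\pi/2$, determine
$$\Lambda_{\mathbb F}(k,t,\theta)=\sup_{A,B}\ \min_{|S|\le k+t}\ \max\{L_A(S),L_B(S)\},$$
where the supremum ranges over $\theta$-close groups of all sizes.

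**Theorem 1.** *There is an absolute constant $c>0$ such that, for $t+1\le ck$,*
$$\log\Lambda_{\mathbb F}(k,t,\theta)=\Theta\!\left(\log\frac{k}{t+1}+\frac{k}{t+1}\log\sec\theta\right)$$
*if $\mathbb F=\mathbb C$, or if $\mathbb F=\mathbb R$ and $t+1\ge\theta^{-2}$. In the remaining real cases the upper bound still holds, and the lower bound holds with $t+\theta^{-2}$ in place of $t+1$ in the second term. All implied constants are absolute.*

The first term is already present for one group. The second is the cost of sharing columns, and it is about $k\theta^2/(2t+2)$ for small $\theta$.

**Corollary 1.** *Fix $\theta\in(0,\pi/2)$ and $p>0$, and let $k\to\infty$. Over either field, $\Lambda_{\mathbb F}(k,0,\theta)$ grows exponentially in $k$. The least $t$ with $\Lambda_{\mathbb F}(k,t,\theta)\le k^p$ is*
$$\Theta\!\left(\frac{k\log\sec\theta}{p\log k}\right),$$
*with absolute implied constants.*

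Both statements are proved in Section 5.3.

**Limitations.** For real data and $t+1<\theta^{-2}$, we determine the dependence on $k$ but not on $\theta$. At $t=0$ and small $\theta$, the second term lies between constant multiples of $k\theta^4$ and $k\theta^2$. Our lower bounds are worst-case statements, and we have not optimized their constants.

## 4 Fair pivoting with three leverage scores

Throughout this section we scale the groups so that $\|A-A_k\|_F=\|B-B_k\|_F=1$. This changes neither the losses nor the angles.

For a matrix $M$, let $\phi_s(M)$ be $s!$ times the $s$-th elementary symmetric polynomial in its squared singular values. Equivalently, $\phi_s(M)/s!$ is the sum of the $s\times s$ principal minors of $MM^*$, or of $M^*M$. We have
$$\phi_0(M)=1,\qquad \phi_1(M)=\|M\|_F^2,\qquad \phi_s(M)\le\|M\|_F^{2s}.$$
Multiplying $M$ by an orthogonal projector cannot increase $\phi_s$.

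Let $M^{(j)}$ be obtained by projecting all columns of $M$ orthogonally to column $j$. The basic identity of volume sampling is
$$\sum_j\|Me_j\|^2\,\phi_s(M^{(j)})=\phi_{s+1}(M).\tag{1}$$
Indeed, the $j$-th term is $s!$ times the sum of the Gram determinants of all $(s+1)$-sets of columns containing $j$.

**Pivoting.** The algorithm maintains subspaces $\mathcal V,\mathcal W$ of equal dimension $r$ and positive overlap, together with error matrices $E,F$. Besides the leverage scores of the two subspaces, it uses a third score that couples them.

**Definition 3 (Three leverage scores).** For orthonormal bases $V,W$ of $\mathcal V,\mathcal W$, let
$$\alpha_j=(VV^*)_{jj},\qquad\beta_j=(WW^*)_{jj},\qquad\gamma_j=\big(V(W^*V)^{-1}W^*\big)_{jj}.$$
Column $j$ is *admissible* if $\gamma_j\ne0$.

The scores do not depend on the bases, and each of the three sequences sums to $r$. Admissible columns therefore exist when $r\ge1$, and they satisfy $\alpha_j,\beta_j>0$.

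Write $P=VV^*$. *Pivoting on* an admissible column $j$ replaces $\mathcal V$ and $E$ by
$$\mathcal V_j=\{x\in\mathcal V:x_j=0\},\qquad E_j=E-\frac{Ee_je_j^*P}{\alpha_j},$$
and replaces $\mathcal W,F$ by the analogous $\mathcal W_j,F_j$. We call $(\mathcal V,E)$ *valid for $S$* if
$$EP=0\qquad\text{and}\qquad A=A[S]X+ZP+E\quad\text{for some }X,Z.$$
We measure the size of an error matrix by
$$g_r(E)=\sum_{s=0}^{t+1}\frac{\binom{r+s}{s}}{\binom{k+s}{s}}\,\phi_s(E).$$

**Lemma 1.** *Let $r\ge1$ and let $(\mathcal V,E)$ be valid for $S$. With $j$ ranging over admissible columns:*

*(a) $(\mathcal V_j,E_j)$ is valid for $S\cup\{j\}$;*

*(b) $\rho(\mathcal V_j,\mathcal W_j)=\rho(\mathcal V,\mathcal W)\,|\gamma_j|/\sqrt{\alpha_j\beta_j}$;*

*(c) $\sum_j\alpha_j\,g_{r-1}(E_j)\le r\,g_r(E)$.*

*Parts (a) and (c) also hold for the second group.*

*Proof.* (a) Let $v=Pe_j$, so that $\|v\|^2=\alpha_j$. The projector onto $\mathcal V_j$ is $P_j=P-vv^*/\alpha_j$. Since $EP_j=0$ and $v^*P_j=0$, we have $E_jP_j=0$. Column $j$ of the identity for $A$ gives $Zv=Ae_j-A[S]Xe_j-Ee_j$. Substituting this into $ZP=ZP_j+Zvv^*/\alpha_j$ yields
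$$A=A[S]X+(Ae_j-A[S]Xe_j)\frac{v^*}{\alpha_j}+ZP_j+E_j.$$
The columns of the first two terms lie in the span of $A[S\cup\{j\}]$.

(b) Choose $V$ with first column $v/\sqrt{\alpha_j}$ and remaining columns spanning $\mathcal V_j$. Its $j$-th row is $(\sqrt{\alpha_j},0,\dots,0)$. Choose $W$ similarly. Then $\gamma_j=\sqrt{\alpha_j\beta_j}\,\big((W^*V)^{-1}\big)_{11}$. By Cramer's rule, the last factor has modulus $\rho(\mathcal V_j,\mathcal W_j)/\rho(\mathcal V,\mathcal W)$.

(c) Put $u_i=Ee_i$ for $i\in[n]$. Since $EP=0$,
$$E_jE_j^*=EE^*+u_ju_j^*/\alpha_j.$$
Regard $\phi_s$ as a polynomial in the entries of $EE^*$. It is homogeneous of degree $s$ and affine along rank-one directions. Its derivative $d_i$ in the direction $u_iu_i^*$ is nonnegative, because no eigenvalue decreases in that direction. Hence $\phi_s(E_j)=\phi_s(E)+d_j/\alpha_j$.

As $\sum_iu_iu_i^*=EE^*$, Euler's identity gives $\sum_id_i=s\,\phi_s(E)$. Therefore
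$$\sum_j\alpha_j\phi_s(E_j)\le(r+s)\,\phi_s(E).$$
The claim follows from $(r+s)\binom{r-1+s}{s}=r\binom{r+s}{s}$. ∎

**The algorithm.** The first stage performs $k$ pivots, trading the size of the errors against the remaining overlap. The second stage spends the $t$ extra columns. It uses the residual $R_A(S)=A-A[S]A[S]^+A$, its analogue $R_B(S)$, and
$$\Psi_s(S)=\sum_{a=0}^s\phi_a(R_A(S))\,\phi_{s-a}(R_B(S)).$$

> **Algorithm 1: FairPivot**
>
> **Input:** scaled groups $A,B$ with $\rho>0$, and integers $k,t$.
>
> 1. Let $\mathcal V,\mathcal W$ be the top-$k$ right singular subspaces. Set $E\gets A-A_k$, $F\gets B-B_k$ and $S\gets\emptyset$.
> 2. For $r=k,\dots,1$: find the admissible $j$ minimizing $g_{r-1}(E_j)\,g_{r-1}(F_j)/\rho(\mathcal V_j,\mathcal W_j)^2$. Add $j$ to $S$ and pivot on it.
> 3. For $s=t,\dots,1$: add to $S$ an index $j\in[n]$ minimizing $\Psi_s(S\cup\{j\})$.
> 4. Return $S$.

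The values $\phi_s$ can be read from characteristic polynomials. After two SVDs, the algorithm therefore needs only polynomially many arithmetic operations and square roots.

**Theorem 2.** *Algorithm 1 returns at most $k+t$ columns, and*
$$\max\{L_A(S),L_B(S)\}\le5\sqrt{1+\frac{k}{t+1}}\;\rho^{-1/(t+1)}.$$
*For $t=0$ it also guarantees*
$$L_A(S)+L_B(S)\le\frac{2\sqrt{k+1}}{\rho},\qquad L_A(S)\,L_B(S)\le\frac{2(k+1)}{\rho}.$$

*Proof.* **First stage.** Both pairs are initially valid for $\emptyset$. By Lemma 1 they remain valid, and the overlap remains positive. Consider the potential
$$\Phi=\frac{\sqrt{g_r(E)\,g_r(F)}}{\rho(\mathcal V,\mathcal W)},$$
and let $\Phi_j$ be its value after pivoting on $j$. By Lemma 1(b), the Cauchy–Schwarz inequality and Lemma 1(c),
$$\sum_j|\gamma_j|\,\Phi_j=\frac{1}{\rho(\mathcal V,\mathcal W)}\sum_j\sqrt{\alpha_jg_{r-1}(E_j)}\sqrt{\beta_jg_{r-1}(F_j)}\le r\,\Phi.$$
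Since $\sum_j|\gamma_j|\ge r$, the chosen pivot does not increase $\Phi$.

Initially, every term of $g_k(E)$ and $g_k(F)$ is at most one. At the end of the stage, when $r=0$, we thus have
$$g_0(E)\,g_0(F)\le(t+2)^2/\rho^2.\tag{2}$$
Let $S_0$ be the set selected so far. Now $A=A[S_0]X+E$, so $R_A(S_0)$ is an orthogonal projection of $E$. Likewise, $R_B(S_0)$ is an orthogonal projection of $F$. Using $\binom{k+a}{a}\binom{k+a'}{a'}\le\binom{2k+a+a'}{a+a'}$, we obtain
$$\Psi_{t+1}(S_0)\le\binom{2k+t+1}{t+1}\,g_0(E)\,g_0(F).\tag{3}$$

**Second stage.** Write $\eta(S)=\max\{L_A(S),L_B(S)\}^2$. We may assume that it stays positive. Suppose that before step $s$ the maximum is attained by $A$; the other case is symmetric. Draw $j$ with probability $\|R_A(S)e_j\|^2/\eta(S)$. Adding $j$ turns $R_A(S)$ into $R_A(S)^{(j)}$ and applies an orthogonal projection to $R_B(S)$. By (1),
$$\eta(S)\cdot\mathbb E\,\Psi_s(S\cup\{j\})\le\sum_{a=0}^s\phi_{a+1}(R_A(S))\,\phi_{s-a}(R_B(S))\le\Psi_{s+1}(S).$$
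The algorithm does at least as well as this random choice. Moreover, $\eta$ never increases and $\eta\le\Psi_1$. Chaining the $t$ inequalities shows that the final set satisfies $\eta(S)^{t+1}\le\Psi_{t+1}(S_0)$.

We now apply (2) and (3), together with $t+2\le2^{t+1}$ and $\binom{N}{s}\le(eN/s)^s$:
$$\eta(S)\le4e\left(1+\frac{2k}{t+1}\right)\rho^{-2/(t+1)}\le25\left(1+\frac{k}{t+1}\right)\rho^{-2/(t+1)}.$$

**Case $t=0$.** Put $x=L_A(S)/\sqrt{k+1}$ and $y=L_B(S)/\sqrt{k+1}$. Then (2) gives $(1+x^2)(1+y^2)\le4/\rho^2$. The left side is at least $(x+y)^2$ and at least $x^2y^2$. ∎

A few large angles can be removed at the price of one column each. This also covers $\rho=0$, and for $u=k$, $t=0$ it returns to the budget $2k$ for unrelated groups.

**Corollary 2.** *Let $0\le u\le k$ and suppose that $\rho_u=\prod_{i\le k-u}\cos\theta_i>0$. One can find at most $k+u+t$ columns on which both losses are at most $5\sqrt{1+(k+u)/(t+1)}\,\rho_u^{-1/(t+1)}$.*

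*Proof.* The proof of Theorem 2 applies to any two initial subspaces of equal dimension and positive overlap, with that dimension in place of $k$. It only needs $E=A(I-VV^*)$ and $F=B(I-WW^*)$ to have Frobenius norm at most one, and enlarging the subspaces preserves this.

Let $v_i,w_i$ be the principal vectors. The spaces $\operatorname{span}\{v_i,w_i\}$ are mutually orthogonal. Add those with $i>k-u$ to both subspaces. The common dimension is then at most $k+u$, and the overlap is $\rho_u$. ∎

## 5 Lower bounds

We describe a group by a *template*: a pair of orthogonal subspaces $\mathcal V,\mathcal N\subseteq\mathbb F^n$ of dimensions $k$ and $d\ge1$. We call $k$ its rank. Given orthonormal bases $V,N$ and a number $\lambda>1$, the group is
$$A=\begin{pmatrix}\lambda V^*\\N^*\end{pmatrix}.$$
Its top subspace is $\mathcal V$, and $\|A-A_k\|_F^2=d$. Since $\Lambda_{\mathbb F}$ is a supremum and each instance has finitely many column sets, we may let $\lambda\to\infty$.

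Our two templates will always have the same $d$, so the groups have identical singular values. With principal vectors as bases, $\theta$-close groups satisfy $\|A-B\|_2\le2\lambda\sin(\theta/2)+2$. This is at most $\theta\|A\|_2$ for large $\lambda$, so the hard instances are also nearly identical as matrices.

A *witness* against $S$ is a nonzero vector $x\in\mathcal V\oplus\mathcal N$ that vanishes on $S$. Its *gain* is $\|x\|/\|N^*x\|$, which is infinite if $x\in\mathcal V$.

**Lemma 2.** *If all nonzero vectors of a $p$-dimensional subspace are witnesses against $S$ with gain at least $\tau$, then*
$$L_A(S)^2\ge\frac pd\cdot\frac{1}{\lambda^{-2}+\tau^{-2}}.$$

*Proof.* Each such $x$ equals $A^*y$ for a unique $y$, and
$$\|y\|^2=\lambda^{-2}\|V^*x\|^2+\|N^*x\|^2\le(\lambda^{-2}+\tau^{-2})\|x\|^2.$$
Since $x$ vanishes on $S$, the vector $y$ is orthogonal to the columns of $A[S]$. For an orthonormal basis $y_1,\dots,y_p$ of these vectors, the squared residual is at least $\sum_i\|A^*y_i\|^2$. ∎

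**Padding.** To increase the rank by one, add a coordinate and put its unit vector in the top subspace of every group. The new angle is zero. A set that omits this coordinate has a witness of infinite gain, and a set that includes it has spent one column. All bounds below therefore carry over to larger ranks with the same $t$.

**Lemma 3.** *Consider two $\theta$-close templates of rank $k_0\ge1$ with $d=1$. Suppose that every set of $k_0$ columns has a witness in each template, with product of gains at least $\Gamma$. Then $\Lambda_{\mathbb F}(k,t,\theta)^2\ge\Gamma/4$ for all $k\ge(2t+1)k_0$.*

*Proof.* By padding, assume $k=(2t+1)k_0$. Take the direct sum of $2t+1$ copies, and let $|S|\le k+t$. If some copy receives fewer than $k_0$ columns, there is a witness of infinite gain.

Otherwise at least $t+1$ copies receive exactly $k_0$ columns. Each of them has a witness of gain at least $\sqrt\Gamma$ for one of the groups, and at least $(t+1)/2$ of these witnesses belong to the same group. They lie in different copies, so their nonzero combinations also have gain at least $\sqrt\Gamma$. Apply Lemma 2 with $p\ge(t+1)/2$ and $d=2t+1$. ∎

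The classical single-group example (Deshpande et al., 2006) is $\mathcal V=\mathbf 1^\perp\subset\mathbb F^{k_0+1}$ with $\mathcal N=\operatorname{span}\{\mathbf 1\}$. The unit vector of the omitted column has gain $\sqrt{k_0+1}$. Using this template for both groups, with $k_0=\lfloor k/(2t+1)\rfloor\ge1$, gives
$$\Lambda_{\mathbb F}(k,t,\theta)^2\ge\frac{k}{8(t+1)}.\tag{4}$$

### 5.1 Complex groups

We index the columns by points of the complex plane. One group suffers when the product of the selected points is large, and the other when it is small. The construction was suggested by Laughlin's (1981) flux-insertion argument, in which many orbitals each shift slightly and one unit of charge crosses the whole system.

**Theorem 3.** *For all $k\ge1$ and $0<\theta<\pi/2$, there are complex groups with all $k$ angles equal to $\theta$ such that*
$$L_A(S)\,L_B(S)>\sec^k\theta=1/\rho\qquad\text{whenever }|S|\le k.$$
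*Moreover, $\Lambda_{\mathbb C}(k,t,\theta)\ge\frac12(\sec\theta)^{\lfloor k/(2t+1)\rfloor/2}$ for $k\ge2t+1$.*

*Proof.* Let $q=\sec\theta$ and $\mu_m=q^{m^2}$. These are the moments of $e^\xi$, where $\xi$ is a centered Gaussian with variance $2\log q$. Gaussian quadrature (Szegő, 1975, §3.4) gives a finitely supported distribution on $(0,\infty)$ with the same moments $\mu_0,\dots,\mu_{k+1}$.

Replace each atom $x$ by the $k+2$ points $\sqrt x\,\omega$ with $\omega^{k+2}=1$, dividing its mass equally. We obtain nonzero points $z_1,\dots,z_n$ and positive weights $w_1,\dots,w_n$ such that
$$\sum_jw_j\,z_j^m\,\bar z_j^{\,m'}=\begin{cases}\mu_m&\text{if }m=m',\\0&\text{otherwise,}\end{cases}\qquad 0\le m,m'\le k+1.\tag{5}$$
For a function $f$, write $[f]=(\sqrt{w_j}\,f(z_j))_{j\in[n]}$. Define the templates
$$\mathcal V=\operatorname{span}\{[1],[z],\dots,[z^{k-1}]\},\qquad\mathcal N_A=\operatorname{span}\{[z^k]\},$$
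$$\mathcal W=\operatorname{span}\{[\bar zz],[\bar zz^2],\dots,[\bar zz^k]\},\qquad\mathcal N_B=\operatorname{span}\{[\bar z]\}.$$
By (5), the $k+1$ vectors in each line are orthogonal, with $\|[z^m]\|^2=\mu_m$ and $\|[\bar zz^m]\|^2=\mu_{m+1}$. For $0\le m,m'<k$, the inner product of $[z^m]$ and $[\bar zz^{m'+1}]$ is $\mu_{m+1}$ if $m=m'$ and zero otherwise. Hence every principal angle has cosine
$$\frac{\mu_{m+1}}{\sqrt{\mu_m\mu_{m+2}}}=\frac1q=\cos\theta.$$

Losses do not increase when columns are added, so let $|S|=k$. The polynomial $f(z)=\prod_{j\in S}(z-z_j)$ is monic, and $f(0)\ne0$. The vectors $[f]$ and $[\bar zf]$ are witnesses for the first and second group, respectively. Keeping one term of each orthogonal expansion, we see that their gains satisfy
$$\tau_A^2=\frac{\|[f]\|^2}{\mu_k}>\frac{|f(0)|^2\mu_0}{\mu_k},\qquad\tau_B^2=\frac{\|[\bar zf]\|^2}{|f(0)|^2\mu_1}>\frac{\mu_{k+1}}{|f(0)|^2\mu_1}.$$
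The dependence on $S$ cancels in the product:
$$\tau_A^2\tau_B^2>\frac{\mu_0\mu_{k+1}}{\mu_1\mu_k}=q^{2k}.$$
The inequality is strict, so Lemma 2 gives the first claim for sufficiently large $\lambda$. The second follows from Lemma 3, applied to the construction of rank $\lfloor k/(2t+1)\rfloor$. ∎

### 5.2 Real groups

We arrange the columns in a chain of blocks. Group $B$ forces us to select half of the columns in each block. In group $A$, each block is weakly coupled to the next, so an interpolation error travels along the chain. Each coupling multiplies the error by $\tan\theta$. We choose blocks that amplify it by more than $\cot\theta$ on average along the chain, for *every* selection.

The following lemma supplies the blocks. Its proof uses the standard factorization of volumes in products of rotationally invariant random matrices (cf. Cohen and Newman, 1984). Following many directions at once makes the failure probability small enough for a union bound over all selections.

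**Lemma 4.** *Let $h,b,\ell$ be positive integers with $8h\le b\le h^2$. There are orthogonal matrices $(Q_i\ \ Q_i')$, $i\in[\ell]$, with $Q_i,Q_i'\in\mathbb R^{2b\times b}$, such that the following holds for all $b$-element sets $S_1,\dots,S_\ell\subseteq[2b]$. The matrices*
$$T_i=Q_i[S_i,:]^{-1}\,Q_i'[S_i,:]$$
*are well defined, where $[S_i,:]$ selects rows, and the matrix $Y$ formed by the first $2h$ columns of $T_\ell\cdots T_1$ satisfies*
$$\sigma_{h+1}(Y)\ge\frac12\left(\frac{b}{64h}\right)^{\ell/2}.$$

*Proof.* Draw the orthogonal matrices independently from Haar measure, and fix $S_1,\dots,S_\ell$. Any $b$ rows of such a matrix are distributed as $(CC^\top)^{-1/2}C$, where $C=(G\ \ G')$ consists of two independent standard Gaussian $b\times b$ matrices. Thus $T_i$ exists almost surely and is distributed as $G^{-1}G'$. We may regard $T_\ell\cdots T_1$ as a product of $2\ell$ independent factors. The law of each factor is invariant under right multiplication by orthogonal matrices.

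For an $h$-element set $J\subseteq[2h]$, put
$$\nu_J(Y)=\frac{\det(Y^\top Y)}{\det(Y[J]^\top Y[J])}.$$
By invariance its law does not depend on $J$, so consider $\nu=\nu_{[h]}$. If $Y=UR$ is a thin QR factorization, then $\nu(Y)=\prod_{i=h+1}^{2h}R_{ii}^2$. Consequently $\nu(KY)=\nu(KU)\,\nu(Y)$ for every invertible $K$.

Apply this identity one factor at a time. Conditionally on the earlier factors, $KU$ is distributed as the first $2h$ columns of the next factor $K$. The $2\ell$ factors therefore make independent contributions to $\nu(Y)$.

- For a Gaussian matrix $G$, the entry $|R_{ii}|$ is the distance of column $i$ from the span of the earlier columns. The $R_{ii}^2$ are independent $\chi^2_{b-i+1}$ variables.
- For $G^{-1}=UR$, we have $G=R^{-1}U^\top$, so $1/|R_{ii}|$ is the distance of row $i$ of $G$ from the span of the later rows. The $R_{ii}^{-2}$ are independent $\chi^2_i$ variables.

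For $h<i\le2h$, the moment formulas for chi-squared variables give
$$\mathbb E(\chi_i^2)^h=\prod_{a=0}^{h-1}(i+2a)\le(4h)^h,\qquad\mathbb E(\chi^2_{b-i+1})^{-h}=\prod_{a=1}^{h}\frac1{b-i+1-2a}\le\Big(\frac2b\Big)^h,$$
where we used $b\ge8h$. Hence $\mathbb E\,\nu_J(Y)^{-h}\le(8h/b)^{h^2\ell}$. By Markov's inequality,
$$\Pr\left[\nu_J(Y)\le\Big(\frac{b}{64h}\Big)^{h\ell}\right]\le8^{-h^2\ell}\le8^{-b\ell}.$$
There are at most $4^{b\ell}4^h<8^{b\ell}$ choices of $(S_1,\dots,S_\ell,J)$. We can thus fix matrices for which $\nu_J(Y)>(b/(64h))^{h\ell}$ for every choice.

Finally, write $\sigma_i=\sigma_i(Y)$. We have $\sum_J\det(Y[J]^\top Y[J])\ge\sigma_1^2\cdots\sigma_h^2$. For the largest term of this sum,
$$\nu_J(Y)\le4^h\sigma_{h+1}^2\cdots\sigma_{2h}^2\le(2\sigma_{h+1})^{2h}.$$
Comparing the two bounds on $\nu_J(Y)$ proves the lemma. ∎

**Theorem 4.** *Let $D=\lceil256/\sin^2\theta\rceil$, $h=\max\{D,2t\}$ and $b=Dh$. For every $k\ge b$,*
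$$\Lambda_{\mathbb R}(k,t,\theta)\ge\tfrac14\,(2\sec\theta)^{\lfloor k/b\rfloor}.$$

*Proof.* By padding, assume $k=\ell b$. Since $256\le D\le h$, Lemma 4 applies. Take its matrices, and one further arbitrary orthogonal matrix $(Q_{\ell+1}\ \ Q'_{\ell+1})$.

Use $\ell+1$ blocks of $2b$ coordinates. Place $Q_i,Q_i'$ in block $i$ and extend them by zeros, so that all their columns together are orthonormal. Define
$$\mathcal V=\bigoplus_{i=1}^{\ell}\operatorname{range}\big(\cos\theta\,Q_i+\sin\theta\,Q'_{i+1}\big),\qquad\mathcal W=\bigoplus_{i=1}^{\ell}\operatorname{range}(Q_i).$$
These bases are orthonormal and satisfy $W^\top V=(\cos\theta)I$, so all angles equal $\theta$. For both groups, let $\mathcal N$ be spanned by the first $2h$ columns of $Q_1'$. It is orthogonal to $\mathcal V$ and to $\mathcal W$.

Let $|S|\le k+t$. If one of the first $\ell$ blocks contains fewer than $b$ elements of $S$, then $\mathcal W$ contains a witness of infinite gain. Otherwise, choose $b$ elements $S_i$ of $S$ in each of these blocks. At most $t$ elements of $S$ remain.

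For $x_0\in\mathbb R^b$ supported on the first $2h$ coordinates, put $x_i=-\tan\theta\,T_ix_{i-1}$ for $i\in[\ell]$, and let
$$x=\sin\theta\,Q_1'x_0+\sum_{i=1}^{\ell}\big(\cos\theta\,Q_i+\sin\theta\,Q'_{i+1}\big)x_i\ \in\ \mathcal N\oplus\mathcal V.$$
The map $x_0\mapsto x$ is linear and injective. On block $i\le\ell$, the vector $x$ equals $\cos\theta\,Q_ix_i+\sin\theta\,Q_i'x_{i-1}$, which vanishes on $S_i$.

Restrict $x_0$ to the span of the top $h+1$ right singular vectors of $Y$. Since $\sqrt{D/64}\ge2/\sin\theta$,
$$\|x\|\ge\|x_\ell\|\ge\frac12\Big(\tan\theta\sqrt{D/64}\Big)^{\ell}\|x_0\|\ge\frac12(2\sec\theta)^\ell\|x_0\|.$$
The component of $x$ in $\mathcal N$ has norm at most $\|x_0\|$.

Requiring $x$ to vanish on the rest of $S$ imposes at most $t$ linear conditions. This leaves a space of witnesses of dimension at least $h+1-t\ge h/2$, all with gain at least $\frac12(2\sec\theta)^\ell$. Lemma 2 with $d=2h$ completes the proof. ∎

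### 5.3 Matching the bounds

*Proof of Theorem 1.* Let $\kappa=k/(t+1)$, and take $c\le1/64$. The upper bound follows from Theorem 2, because $\rho\ge\cos^k\theta$.

By (4), $\log\Lambda_{\mathbb F}\ge\frac14\log\kappa\ge1$. It therefore suffices to show that the second term is $O(1+\log\Lambda_{\mathbb F})$. Over $\mathbb C$ this follows from Theorem 3, since $\lfloor k/(2t+1)\rfloor\ge\kappa/4$.

Over $\mathbb R$, the block size in Theorem 4 is $b=O\big((t+\theta^{-2})/\sin^2\theta\big)$. The inequality $-y\log y\le1-y$ at $y=\cos^2\theta$ implies $\log\sec\theta\le\sin^2\theta\,\log(2\sec\theta)$. Hence
$$\frac{k\log\sec\theta}{t+\theta^{-2}}=O\!\left(\frac kb\log(2\sec\theta)\right).\tag{6}$$

**Case $k\ge b$.** The right side of (6) is $O(1+\log\Lambda_{\mathbb R})$ by Theorem 4.

**Case $k<b$.** For $\theta>\pi/3$ we have $b=O(t+1)$, so $b\le k$ when $c$ is small enough. Thus $\theta\le\pi/3$, and the right side of (6) is $O(1)$.

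Finally, $t+\theta^{-2}\le2(t+1)$ whenever $t+1\ge\theta^{-2}$. ∎

*Proof of Corollary 1.* The first claim is the case $t=0$. For the second, let $t+1=\lceil Ck\log\sec\theta/(p\log k)\rceil$ for a constant $C$. For large $k$ we have $\theta^{-2}\le t+1\le ck$, and Theorem 1 gives $\log\Lambda_{\mathbb F}=\Theta(p\log k/C)$. This is below $p\log k$ for a large absolute $C$ and above it for a small one. The claim follows because $\Lambda_{\mathbb F}$ is nonincreasing in $t$. ∎

## 6 Three groups

For two groups, any angle below $\pi/2$ gives a finite bound with $k$ columns. For three groups this fails even at angles tending to zero.

**Theorem 5.** *Let $k\ge2(t+1)$ and $K>0$. There are three real groups, pairwise $3\big((t+1)/k\big)^{1/4}$-close, such that every set of at most $k+t$ columns has loss at least $K$ for one of them.*

*Proof.* Let $b$ be the largest power of two not exceeding $k/(t+1)$, and let $H_0$ be a Hadamard matrix of order $b/2$. The sign matrix
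$$H=\begin{pmatrix}H_0&-H_0\\-H_0&H_0\end{pmatrix}$$
satisfies $H\mathbf 1=H^\top\mathbf 1=0$ and $\|H\|_2=\sqrt{2b}$. Put $\delta=(2/b)^{1/4}$. With $x\perp\mathbf 1$ and $a\in\mathbb R$, define three $b$-dimensional subspaces of $\mathbb R^b\times\mathbb R^b$:
$$\mathcal V_0=\{(x,\ a\mathbf 1)\},\qquad\mathcal V_\pm=\Big\{\Big(x+\delta a\mathbf 1,\ a\mathbf 1\pm\frac{Hx}{\delta b}\Big)\Big\}.$$
Each $\mathcal V_\pm$ is the graph of a map $\mathcal V_0\to\mathcal V_0^\perp$ of norm $\delta$, so it is within angle $\delta$ of $\mathcal V_0$. By the triangle inequality for the largest principal angle, all pairwise angles are at most $2\delta\le3((t+1)/k)^{1/4}$.

We claim that for every $S$ with $|S|\le b$, one of the three subspaces contains a nonzero vector vanishing on $S$. If $\mathcal V_0$ does not, then $S$ consists of all coordinates of the first half except one, say $j$, and one coordinate $i$ of the second half. Taking $a=1$ and $x=\delta(be_j-\mathbf 1)$ gives
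$$(\delta b\,e_j,\ \mathbf 1\pm He_j)\in\mathcal V_\pm.$$
Since $H_{ij}\in\{-1,1\}$, one of these two vectors vanishes on $S$.

Now take $t+1$ disjoint copies and pad to rank $k$. Complete each subspace to a template with any line orthogonal to it. A set of at most $k+t$ columns either omits a padding coordinate or has at most $b$ elements in some copy. In both cases some group has a witness of infinite gain, and Lemma 2 gives loss at least $\lambda$. Take $\lambda>\max\{1,K\}$. ∎

## 7 Conclusion

We studied how the similarity of two groups affects the number of columns they must share. Each extra column helps by a predictable amount: with $t$ of them, the worst-case cost of sharing is exponential in $k\log(\sec\theta)/(t+1)$, in the range of Theorem 1, and a deterministic pivoting rule attains this rate.

Two quantitative questions remain for exactly $k$ columns. The first is whether the real exponent at small angles has order $k\theta^2$, $k\theta^4$, or something in between. The second is the exact complex rate for the maximum of the two losses, which our bounds place between $\sec^{k/2}\theta$ and $\sec^k\theta$, up to a polynomial factor.
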